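# Sharp Latency–Cost Approximation Thresholds for Coded Multi-Cloud Placement: A Lévy Rounding Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—How close can an efficient scheme come to the best erasure code and placement when cloud latencies are arbitrarily correlated? We answer this for an object with freely divisible coded shares and linear storage prices, whose reads finish as soon as enough data arrives. A $(\lambda,\rho)$-approximation has expected latency plus cost at most $\rho$ times the latency plus $\lambda$ times the cost of every feasible placement. We determine a threshold $\lambda^*(\rho)$ above which this is possible in randomized polynomial time, and below which it is impossible unless NP = RP. With limited bandwidths, $\lambda^*(\rho)=\rho\ln\frac{\rho}{\rho-1}$, so the ordinary approximation threshold is exactly $e/(e-1)$. When latency does not depend on share size, $\lambda^*(\rho)$ is the value of a first-passage problem for Lévy processes. In that case $2.2\le\lambda^*(1)\le2.58$: a constant factor on storage removes all loss on the latency term, but a factor of two does not. The same thresholds govern online placement against an oblivious adversary, with prices bounded above and away from zero. Above the threshold, a bandit algorithm observing only prices and end-to-end latency has polynomially bounded $(\lambda,\rho)$-regret per change of the benchmark, migration included.**

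***Index Terms*—Bandit learning, data placement, erasure codes, hardness of approximation, Lévy process, multi-cloud storage.**

## I. Introduction

### A. Motivation and Challenges

A multi-cloud system encodes an object and spreads the result over several providers. More redundancy lets a read bypass slow providers, but raises the storage bill. Li et al. [1] study this balance in a changing network. They minimize a weighted sum of latency and cost under reliability constraints, using a sliding-window bandit algorithm that ranks clouds individually.

Their work fixes an $(n,k)$ code and compares different codes by experiment. It also assumes piecewise-stationary latencies, and notes that its guarantee does not cover adversarial ones. This leaves a basic question. *If a scheme may choose the code as well as the clouds, and no statistical assumption is made on the network, what can it guarantee efficiently?*

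The difficulty is that decoding is all-or-nothing. Receiving 99% of the required data does not complete a read, so the objective is non-convex even for divisible shares. Moreover, the value of a cloud depends on which other clouds are fast at the same time.

### B. Our Contributions

We consider one object, divisible coded shares, linear prices, and reads sent to all clouds holding a share. In the *bandwidth model* (B), each cloud has a delay and a transfer rate. In the *delay model* (D), transfer time is negligible. An algorithm is a $(\lambda,\rho)$-approximation if its expected latency plus cost is at most $\rho$ times the latency plus $\lambda$ times the cost of any feasible placement.

- We characterize the threshold on $\lambda$ for every $\rho\ge1$ in both models. Larger values are achievable in randomized polynomial time (Theorem 2). Smaller values are not, unless NP = RP (Theorem 4).
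- In model B the threshold is $\rho\ln\frac{\rho}{\rho-1}$. Thus the ordinary approximation threshold is $e/(e-1)$, and no constant $\lambda$ suffices at $\rho=1$ unless NP = RP.
- In model D the threshold is a variational quantity. It is approached by drawing share sizes from increasing Lévy processes, and it lies between $2.2$ and $2.58$ at $\rho=1$ (Theorem 1). We do not have a closed form for it.
- The same thresholds hold online, for $N$ clouds, an oblivious adversary, and prices in $[1/Q,Q]$. Above the threshold, the $(\lambda,\rho)$-regret against a benchmark that changes $\gamma$ times is $O((\gamma+1)N^6Q^7)$, including migration at unit price at most $Q$ (Theorem 3). Below it, efficient polynomially sublinear regret implies NP = RP.

Section II reviews earlier work, and Section III examines equal-chunk codes. Section IV defines the problem. Sections V and VI give the algorithms and the matching lower bound. Section VII concludes.

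## II. Related Work

### A. Data Placement in Cloud Storage Systems

The reduction from code design to share allocation is standard [2]. For independent failures and availabilities bounded away from zero, Daskalakis et al. [3] give an additive approximation scheme for the recovery probability. Pathegama and Cadambe [4] prove NP-hardness of exact latency minimization for several files on a graph.

Xie and Ahmed [5] obtain bicriteria approximations for chance-constrained covering by scaling a convex relaxation. Scaling is also the basis of filtering [6]. Goemans' random choice of the scale is the usual source of $e/(e-1)$-type ratios in prize-collecting problems [7, Sec. 5.7]. Our upper bound in model B applies these ideas. The new result there is that their entire trade-off curve is optimal.

For partial set cover, Inamdar and Varadarajan [8] and Chekuri et al. [9] treat well-covered and poorly covered elements separately. Our simplest rule for model D has a similar two-part structure. Poisson laws appear in tight results for multi-coverage [10]. Our reduction builds on Feige's [11] and on Khot's smooth label cover [12]. It must additionally handle arbitrary real shares, which is what produces general Lévy processes.

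### B. Combinatorial and Non-Stationary Bandits

For independent arms, monotone rewards admit near-optimal semi-bandit regret given an offline oracle [13]. Dependent arms [14] and adversarial non-linear rewards [15] can force exhaustive exploration of subsets. Our online algorithm uses projected gradient descent [16] with one-point gradient estimates in the manner of [17]. Table I places the results in context.

**TABLE I. Comparison of Guarantees**

| Work | Uncertainty | Result |
|---|---|---|
| [1] | Piecewise stationary | Regret analysis for a fixed code |
| [3] | Independent failures | Additive approximation scheme |
| [5] | Correlated covering constraints | Bicriteria approximation |
| [13] | Independent, stationary | Regret given an offline oracle |
| This paper | Correlated or obliviously adversarial | Matching upper and lower thresholds |

## III. Motivating Study

We first examine placements with one equal chunk per selected cloud. Here every cloud either answers instantly or times out. All prices are equal, and so small that any possible timeout costs more in expectation than full replication. No fault tolerance is imposed.

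Take a special cloud and $2h$ ordinary clouds. In one network state only the special cloud answers. In the others, an arbitrary set of $h$ ordinary clouds answers. A full copy at the special cloud and a $1/h$ share at each other cloud serve all states with total storage $3$. With equal chunks, the first state forces $k=1$, and the others then force $h+1$ further copies.

*Observation 1:* Equal chunks can lose a factor $\Omega(N)$ against unequal shares.

Next keep the special cloud and its state, and let the ordinary clouds be the sets of a set-cover instance. For each element, add a state in which the sets containing it answer. An equal-chunk placement without timeouts consists of full copies on the special cloud and on a set cover. The hardness of set cover [18] gives the following.

*Observation 2:* For every constant $\alpha$, finding an equal-chunk placement within a factor $\alpha$ of the best such placement is NP-hard.

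*Discussion:* Unequal shares therefore give a stronger benchmark. As we show below, they also make constant-factor approximation possible.

## IV. System Modelling and Problem Formulation

### A. Data Placement Modelling

The object has size $1$. A placement $x\in[0,1]^N$ stores a coded share of size $x_i$ at cloud $i$. Any one unit of coded data recovers the object. Maximum distance separable codes realize this for rational shares, and no code can recover an incompressible object from less [2]. An $(n,k)$ Reed–Solomon placement has $n$ shares of size $1/k$.

*Fault-Tolerance Level:* For $0\le F<N$, the feasible placements are
$$\mathcal X=\Big\{x\in[0,1]^N:\ \sum_{i\in A}x_i\ge1\text{ whenever }|A|=N-F\Big\}.$$
In particular, $\sum_i x_i\ge1$ on $\mathcal X$.

*Access Latency:* A network state $\omega$ gives cloud $i$ a delay $l_i\in[0,1]$ and a bandwidth $b_i\in(0,\infty]$. Model B allows all such states. Model D requires $b_i=\infty$. By time $s$, cloud $i$ can deliver $q_i(s)=\min\{1,b_i(s-l_i)\}$ if $s>l_i$, and $q_i(s)=0$ otherwise. With the timeout normalized to $1$, the read latency is
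$$L(x,\omega)=\int_0^1\mathbb 1\Big\{\sum_i\min\{x_i,q_i(s)\}<1\Big\}\,ds. \tag{1}$$
This formula is defined for all $x\ge0$. It is nonincreasing in $x$ and unchanged by truncating coordinates at $1$.

*Storage Cost:* The cost is $c\cdot x$ for positive prices $c$, which absorb the relative weight of cost and latency.

Unlike [1], we do not preselect the clouds used by a read, and we charge unavailability as a timeout. Per-request fees, write latency, and coding across objects are outside the model.

### B. Problem Formulation

**P1 (offline).** The input consists of $F$, rational prices, and an explicitly listed rational distribution of states. Write $\bar L(x)=\mathbb E_\omega L(x,\omega)$ and $U(x)=\bar L(x)+c\cdot x$. A $(\lambda,\rho)$-approximation outputs a random $X\in\mathcal X$ with
$$\mathbb E\,U(X)\le\rho\bar L(x)+\lambda\,c\cdot x\qquad\text{for all }x\in\mathcal X. \tag{2}$$
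This is the bifactor criterion used in facility location [19]. We treat $\lambda\ge0$ and $\rho\ge1$ as constants, and allow expected polynomial running time.

**P2 (online).** An adversary fixes states $\omega_t$ and prices $c_t\in[1/Q,Q]^N$ in advance, where $Q\ge1$ is known. In slot $t$ the learner chooses $X_t\in\mathcal X$, then observes only $L(X_t,\omega_t)$ and $c_t$. Migration has unit price $\chi\in[0,Q]$, and $X_0=0$. The regret against a fixed sequence $x_1^*,\dots,x_T^*\in\mathcal X$ is
$$\mathrm{Reg}_{\lambda,\rho}=\mathbb E\sum_{t=1}^T\big[L(X_t,\omega_t)+c_t\cdot X_t+\chi\|X_t-X_{t-1}\|_1\big]-\sum_{t=1}^T\big[\rho L(x_t^*,\omega_t)+\lambda c_t\cdot x_t^*\big].$$
Let $\gamma$ be the number of times this sequence changes. The network itself may change in every slot.

## V. Placement Strategy Under Arbitrary Network Conditions

### A. Convex Relaxation

Averaging latency along rays makes it convex. For $x\ge0$ define
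$$f(x,\omega)=\int_0^1L(x/\theta,\omega)\,d\theta,\qquad z_s(x)=\max\Big\{z\in[0,1]:\sum_i\min\{x_i,zq_i(s)\}\ge z\Big\}.$$

**Lemma 1:** For $\theta\in(0,1]$, the placement $x/\theta$ is decodable at time $s$ exactly when $\theta\le z_s(x)$. Consequently
$$f(x,\omega)=\int_0^1(1-z_s(x))\,ds. \tag{3}$$
The function $f(\cdot,\omega)$ is continuous, convex, nonincreasing, and at most $L(\cdot,\omega)$.

*Proof:* Decodability of $x/\theta$ is the inequality defining $z_s$, taken at $z=\theta$. It persists when $\theta$ decreases. This proves the first claim, and Fubini's theorem gives (3). The pairs $(x,z)$ satisfying that inequality form a polyhedron, so $z_s$ is concave and continuous. The other claims follow from monotonicity of $L$. ∎

### B. Lévy Rounding

Let $\mu$ be a finite measure on $[0,1]$ with total mass $|\mu|$. Let $\Lambda_\mu$ be the increasing Lévy process [20] with drift $\mu(\{0\})$ and jumps of size $h>0$ at intensity $\mu(dh)/h$. Thus $\mathbb E\Lambda_\mu(y)=y|\mu|$ and
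$$\mathbb E\,e^{-t\Lambda_\mu(y)}=\exp\Big(-y\int\frac{1-e^{-th}}{h}\,\mu(dh)\Big), \tag{4}$$
where the integrand equals $t$ at $h=0$. Put $\Phi_\mu(y)=\Pr[\Lambda_\mu(y)<1]$. Jumps larger than $1$ are never needed, since cutting them to $1$ preserves this probability.

A *rule* is a probability distribution $\Pi$ over measures in a class $\mathcal M$. In model D, $\mathcal M$ contains all finite measures on $[0,1]$. In model B, it contains only pure drifts, that is, measures concentrated at $0$. Write $|\Pi|$ and $\Phi_\Pi$ for the averages of $|\mu|$ and $\Phi_\mu$. A rule is *$\rho$-admissible* if
$$\Phi_\Pi(y)\le\rho(1-y)\qquad\text{for all }y\in[0,1]. \tag{5}$$
The threshold is
$$\lambda^*(\rho)=\inf\{|\Pi|:\Pi\text{ is }\rho\text{-admissible}\}, \tag{6}$$
written $\lambda_{\rm B}$ or $\lambda_{\rm D}$ when the model matters.

An admissible rule has drift at least $1$ almost surely. Indeed, the sum of the jumps up to time $1$ is arbitrarily small with positive probability, so a smaller drift gives $\Phi_\mu(1)>0$.

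To round, draw one $\mu\sim\Pi$ and then independent copies $\Lambda_1,\dots,\Lambda_N$ of $\Lambda_\mu$. Set
$$R(x)_i=\min\{1,\Lambda_i(x_i)\}.$$

**Lemma 2:** If $\Pi$ is $\rho$-admissible, then for all $x,x'\ge0$ and all states $\omega$ of the model:

1. $R(x)_i\ge\min\{1,x_i\}$, so rounding preserves fault tolerance.
2. $\mathbb E|R(x)_i-R(x')_i|\le|\Pi|\,|x_i-x_i'|$. In particular, $\mathbb E R(x)_i\le|\Pi|x_i$.
3. $\mathbb E L(R(x),\omega)\le\rho f(x,\omega)$.

*Proof:* The first claim follows from the drift bound, and the second from stationary increments. For the third, it suffices to show that decoding fails at time $s$ with probability $\Phi_\Pi(z_s(x))$, and then apply (5) and (3).

In model B, a drift $d\ge1$ fails exactly when $1/d>z_s(x)$, by Lemma 1. In model D, let $A=\{i:l_i<s\}$ and $y=\sum_{i\in A}x_i$, so that $z_s(x)=\min\{1,y\}$. Given $\mu$, the sum $\sum_{i\in A}\Lambda_i(x_i)$ has the law of $\Lambda_\mu(y)$. The failure probability is therefore $\Phi_\Pi(y)$, which vanishes for $y\ge1$. ∎

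Call a rule *finite* if it uses finitely many measures, each of finite support, and all its parameters are rational.

**Lemma 3:** If $\lambda>\lambda^*(\rho)$, some finite $\rho$-admissible rule has $|\Pi|<\lambda$.

*Proof:* Start with an admissible $\Pi$ with $|\Pi|<\lambda$. Fix a small $\xi>0$, choose $M\ge1$ with $\int_{|\mu|>M}|\mu|\,d\Pi\le\xi$, and put $h=\xi^3/M$.

Replace every measure of mass above $M$ by drift $1$. By Markov's inequality, this raises $\Phi_\Pi(y)$ by at most $\xi y$. Next replace the jumps smaller than $h$ by a drift of the same mean. Their sum at time $y$ has variance at most $yhM$, so it exceeds its mean by $\xi$ with probability at most $\xi y$. The resulting mixed process $\Lambda'$ has drift at least $1$ and satisfies
$$\Pr[\Lambda'(y)<1-\xi]\le\rho(1-y)+2\xi y\le\rho\big(1-(1-2\xi)y\big),\qquad y\le1.$$
Hence $\Lambda'(y/(1-2\xi))/(1-\xi)$, with jumps cut to $1$, is admissible. Its mean rate is below $\lambda$ for small $\xi$.

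All jumps now lie in $[h,1]$, and all rates are uniformly bounded. Round jump sizes up to a fine rational grid, and then round the drifts and jump rates up to another. The processes only increase, and finitely many measures remain. Finally, round their probabilities down to rationals and assign the remainder to the sum of these measures. These steps preserve (5) and raise the mean by arbitrarily little. ∎

**Theorem 1:** For $\rho>1$ we have $\lambda_{\rm B}(\rho)=\rho\ln\frac{\rho}{\rho-1}$, and $\lambda_{\rm B}(1)=\infty$. For $\rho\ge1$,
$$\frac{2\rho}{2\rho-1}\le\lambda_{\rm D}(\rho)\le\lambda_{\rm B}(\rho),\qquad\text{and}\qquad 2.2\le\lambda_{\rm D}(1)\le2.58.$$

*Proof:* For a random drift $d$, condition (5) says that $\Pr[d\ge t]\ge1-\rho+\rho/t$ for $t\ge1$. Therefore
$$\mathbb E d\ge1+\int_1^{\rho/(\rho-1)}(1-\rho+\rho/t)\,dt=\rho\ln\frac{\rho}{\rho-1}.$$
The integral diverges for $\rho=1$. For $\rho>1$, equality holds when $1/d$ is uniform on $[1-1/\rho,1]$. Pure drifts are allowed in model D, so $\lambda_{\rm D}\le\lambda_{\rm B}$.

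For the upper bound at $\rho=1$, use unit jumps at rate $r\ge1$ and drift $1/\theta$, where $\Pr[\theta>y]=\min\{1,(1-y)e^{ry}\}$ on $[0,1]$. This function is nonincreasing, by log-concavity. Then $\Phi_\Pi(y)=e^{-ry}\Pr[\theta>y]\le1-y$, and
$$|\Pi|=r+1+\int_0^1\frac{\big(1-(1-y)e^{ry}\big)_+}{y^2}\,dy.$$
This equals $e$ at $r=1$ and evaluates to $2.577\ldots$ at $r=6/5$.

For the lower bounds, Lemma 3 lets us assume that $\Pi$ is finite. Fix one of its measures. Let $r=\mu(\{1\})$, let $\tau\le1$ be the first time $\Lambda_\mu$ reaches $1$, and put $a=\mathbb E\tau=\int_0^1\Phi_\mu(y)\,dy$. Since $\Lambda_\mu(y)\ge y$, a unit jump at time $y$ increases $\min\{1,\Lambda_\mu\}$ by at most $1-y$. The expected growth rate of this truncated process before $\tau$ is thus at most $|\mu|-ry$. So
$$1\le\mathbb E\int_0^\tau(|\mu|-ry)\,dy\le a\big(|\mu|-ra/2\big). \tag{7}$$
By (5), the average of $a$ under $\Pi$ is at most $\int_0^1\min\{1,\rho(1-y)\}\,dy=1-1/(2\rho)$. Now $|\mu|\ge1/a$ and Jensen's inequality give $|\Pi|\ge2\rho/(2\rho-1)$.

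Let $\rho=1$. Since $1-\Phi_\mu(y)=ry+O(y^2)$ as $y\to0$, the average of $r$ is at least $1$. We claim that
$$|\mu|-r/5\ge4-4a.$$
For $a\ge2/5$, this follows from (7) and $1/a\ge4-4a$. For $a<2/5$, put $t=8/(5(2-a))\in(0,1)$. Then
$$|\mu|-r/5=t(|\mu|-ra/2)+(1-t)(|\mu|-r)\ge t/a\ge4-4a,$$
because $a(1-a)(2-a)\le2/(3\sqrt3)<2/5$. Averaging the claim gives $|\Pi|\ge1/5+4-2=2.2$. ∎

*An Illustrative Example:* In model D, take $x=(\frac12,\frac12,\frac12)$ and the rule above with $r=1$. Draw $\theta$ with density $\theta e^\theta$ on $[0,1]$. Every cloud stores $\min\{1,1/(2\theta)\}$, and is independently upgraded to a full copy with probability $1-e^{-1/2}$. Any two clouds suffice for a read, and any one suffices with probability $1/2$. The expected latency is the average of the two smallest delays, which is exactly $f(x,\omega)$.

### C. Offline Data Placement

**Theorem 2:** In either model, if $\lambda>\lambda^*(\rho)$, then P1 has a randomized polynomial-time $(\lambda,\rho)$-approximation.

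*Proof:* The condition $0\le z\le z_s(x)$ is expressed linearly by $0\le z\le1$, $z\le\sum_iv_i$, $v_i\le x_i$, and $v_i\le zq_i(s)$. The constraints of $\mathcal X$ can be separated by sorting.

In model D, the integrand of (3) changes only at the $N$ delays. Take $\Pi$ from Lemma 3 and minimize $\rho\,\mathbb E_\omega f(x,\omega)+|\Pi|\,c\cdot x$ over $\mathcal X$ by linear programming. Output $R(x)$. Lemmas 1 and 2 give (2).

In model B we have $\rho>1$. By continuity, choose $\rho'\in(1,\rho)$ and a finite $\rho'$-admissible rule with $|\Pi|<\lambda$. For a small rational $\varepsilon>0$, set $s_0=\min\{1,\varepsilon\min_ic_i\}$ and $s_{j+1}=\min\{1,(1+\varepsilon)s_j\}$, stopping at $1$. This grid has polynomial size. Define
$$f^+(x,\omega)=s_0+\sum_j(s_{j+1}-s_j)(1-z_{s_j}(x)).$$
Since $z_s$ is nondecreasing in $s$, we have $f\le f^+$. Only terms with $s_j\le L(x,\omega)$ can be nonzero, so $f^+\le(1+\varepsilon)L+\varepsilon\,c\cdot x$ on $\mathcal X$. Minimize $\rho'\mathbb E_\omega f^++|\Pi|\,c\cdot x$ and round. The resulting factors are $|\Pi|+\rho'\varepsilon$ and $\rho'(1+\varepsilon)$, which suffice for small $\varepsilon$. ∎

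### D. Online Data Placement

The definition of $f$ allows it to be estimated from a single read of a randomly scaled placement. Migration is controlled by drawing the rounding map once and reusing it.

Fix a $\rho$-admissible rule with $\lambda_0=|\Pi|<\infty$ and a tolerance $\kappa\in(0,1]$. Set
$$\delta=\frac{\kappa}{3\lambda_0NQ},\quad p=\frac{\kappa}{12NQ},\quad G=\frac{2\rho N}{\delta\sqrt p}+\lambda_0Q\sqrt N,\quad\eta=\frac{2\kappa}{9G^2}.$$

**Algorithm 1: Bandit Placement With Lévy Rounding.**

Draw $R$ and set $x_1=\mathbf 1$. In each slot $t$:

1. With probability $1-p$, play $Y_t=R(x_t+\delta\mathbf 1)$ and set $\hat g_t=0$.
2. Otherwise, explore.
   - Draw $i\in[N]$, $\sigma\in\{-1,1\}$, $\theta\in(0,1]$, and $\Delta\in[0,\delta]^N$ uniformly and independently.
   - Reset $\Delta_i$ to $\delta$ if $\sigma=1$, and to $0$ otherwise.
   - Play $X_t=\min\{\mathbf 1,(x_t+\Delta)/\theta\}$ and set $\hat g_t=\frac{2N\sigma}{p\delta}L(X_t,\omega_t)\,e_i$.
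3. Let $x_{t+1}$ be the Euclidean projection of $x_t-\eta(\rho\hat g_t+\lambda_0c_t)$ onto $\mathcal X$.

Every placement played dominates $x_t$ and is therefore feasible. With a finite rule, a slot takes $O(N)$ expected arithmetic operations and random draws, plus one convex quadratic program.

### E. Regret Analysis

**Theorem 3:** In P2, against every benchmark with $\gamma$ changes, Algorithm 1 satisfies
$$\mathrm{Reg}_{\lambda_0,\rho}\le\kappa T+O\big((\gamma+1)N^6Q^3/\kappa^4\big). \tag{8}$$
Consequently, for every $\lambda>\lambda^*(\rho)$ it achieves $\mathrm{Reg}_{\lambda,\rho}=O((\gamma+1)N^6Q^7)$ without knowing $\gamma$ or $T$. The hidden constants depend only on the factors $\lambda_0$, $\lambda$, and $\rho$.

*Proof:* Let $\tilde f_t(x)=\mathbb E f(x+\Delta,\omega_t)$, with $\Delta$ uniform on $[0,\delta]^N$. This function is convex and continuously differentiable, and
$$\delta\,\partial_i\tilde f_t(x)=\mathbb E[f(x+\Delta,\omega_t)\mid\Delta_i=\delta]-\mathbb E[f(x+\Delta,\omega_t)\mid\Delta_i=0].$$
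Hence $\rho\hat g_t+\lambda_0c_t$ is a conditionally unbiased gradient at $x_t$ of $h_t(x)=\rho\tilde f_t(x)+\lambda_0c_t\cdot x$. Its expected squared norm is at most $G^2$. Convexity and nonexpansiveness of projection give, for each $v\in\mathcal X$,
$$\mathbb E[h_t(x_t)-h_t(v)]\le\frac{\mathbb E\|x_t-v\|_2^2-\mathbb E\|x_{t+1}-v\|_2^2}{2\eta}+\frac{\eta G^2}{2}.$$
Telescoping over the constant segments of the benchmark yields
$$\sum_t\mathbb E[h_t(x_t)-h_t(x_t^*)]\le\frac{(\gamma+1)N}{2\eta}+\frac{\eta G^2T}{2}. \tag{9}$$
Since $\tilde f_t\le f\le L$, we also have $h_t(x_t^*)\le\rho L(x_t^*,\omega_t)+\lambda_0c_t\cdot x_t^*$.

The iterates $x_t$ do not depend on $R$. First suppose that $Y_t$ is played in every slot. By Lemma 2 and monotonicity, its expected latency plus storage cost is at most $\mathbb E h_t(x_t)+\lambda_0\delta NQ$. The first upload costs at most $NQ$. Each later migration has expected cost at most
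$$Q\lambda_0\,\mathbb E\|x_{t+1}-x_t\|_1\le Q\lambda_0\sqrt N\eta G\le\eta G^2.$$
Replacing one $Y_t$ by an exploration placement adds at most $1$ in latency, $NQ$ in storage, and $2NQ$ in migration. Together with (9), the overhead per slot is at most
$$\lambda_0\delta NQ+4pNQ+\tfrac32\eta G^2=\kappa.$$
Since $G^2=O(N^5Q^3/\kappa^3)$, this proves (8).

Finally, take $\lambda_0<\lambda$ from Lemma 3 and $\kappa=\min\{1,\lambda-\lambda_0\}/Q$. Every feasible placement costs at least $1/Q$, so $\kappa T\le(\lambda-\lambda_0)\sum_tc_t\cdot x_t^*$. ∎

*Remark 1:* The bound is independent of $T$ because the slack $\lambda-\lambda_0$ pays for exploration. We have not optimized the powers of $N$ and $Q$.

## VI. Performance Limits

**Theorem 4:** Fix either model, $F\ge0$, and $0\le\lambda<\lambda^*(\rho)$. Unless NP = RP, the following hold.

1. P1 has no randomized polynomial-time $(\lambda,\rho)$-approximation.
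2. No algorithm for P2 running in time $\mathrm{poly}(N,Q,T)$ has $\mathrm{Reg}_{\lambda,\rho}\le\mathrm{poly}(N,Q)\,T^{1-a}$ for a constant $a>0$.

Both statements hold even against fixed equal-chunk Reed–Solomon placements. The second holds even with i.i.d. states, full feedback, and free migration.

The proof turns the failure of all rounding rules into a finite test. It then builds instances on which every placement behaves like a rule, unless a hidden labeling exists.

### A. A Dual Certificate

**Lemma 4:** If $0\le\lambda<\lambda^*(\rho)$, there are $\varepsilon>0$ and finitely many rationals $y_\nu\in(0,1]$ and $w_\nu>0$ such that
$$|\mu|+\sum_\nu w_\nu\Phi_\mu(y_\nu)\ge\Theta+\varepsilon\quad\text{for all }\mu\in\mathcal M, \tag{10}$$
where $\Theta=\lambda+\rho\sum_\nu w_\nu(1-y_\nu)$.

*Proof:* Fix $\lambda<\lambda'<\lambda^*(\rho)$. Give measures and rules their weak topologies. The sets $\{\mu\in\mathcal M:|\mu|\le M\}$ are compact. By (4), the law of $\Lambda_\mu(y)$ depends continuously on $\mu$, so $\Phi_\mu(y)$ is lower semicontinuous. Hence $|\Pi|$ and $\Phi_\Pi(y)$ are affine and lower semicontinuous in $\Pi$. Markov's inequality and Prokhorov's theorem show that each set $\{\Pi:|\Pi|\le M\}$ is compact.

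Since $\Phi_\Pi$ is nonincreasing, (5) follows from its instances at rational $y\in(0,1]$. By compactness, there are finitely many such points $y_\nu$ at which no rule with $|\Pi|\le\lambda'$ satisfies all the instances.

Consider the vectors that dominate
$$\Big(|\Pi|-\lambda',\ \big(\Phi_\Pi(y_\nu)-\rho(1-y_\nu)\big)_\nu\Big)$$
coordinatewise for some rule. They form a convex, upward-closed set missing the origin. The set is closed, by the compactness and semicontinuity above. Strict separation gives $w_0,w_\nu\ge0$ with
$$w_0(|\Pi|-\lambda')+\sum_\nu w_\nu\big(\Phi_\Pi(y_\nu)-\rho(1-y_\nu)\big)>0$$
for every rule of finite mean. The drift $1/\min_\nu y_\nu$ makes every $\Phi_\Pi(y_\nu)$ vanish, so $w_0>0$. Normalize $w_0=1$ and take $\Pi$ concentrated on $\mu$. Increasing the $w_\nu$ slightly to positive rationals gives (10) with $\varepsilon=(\lambda'-\lambda)/2$. ∎

### B. Hard Instances

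A *projection game* is a biregular bipartite graph on $V_1\cup V_2$, with a map $\pi_{vu}$ from left labels to right labels on each edge. Its value is the largest fraction of edges on which a labeling $\sigma$ satisfies $\pi_{vu}(\sigma(v))=\sigma(u)$. We use the following consequence of the PCP and parallel repetition theorems [21], [22], whose regular form is obtained as in [11].

*For every $\zeta>0$ there are constant-size label sets for which it is NP-hard to distinguish games of value $1$ from games of value at most $\zeta$.*

We may also require *smoothness*: for each $v\in V_1$ and labels $\alpha\ne\alpha'$,
$$\Pr_{u\sim v}[\pi_{vu}(\alpha)=\pi_{vu}(\alpha')]\le\zeta. \tag{11}$$
To obtain it, follow [12]. Use $\lceil1/\zeta\rceil$-tuples of left vertices as new left vertices. A neighbor is obtained by replacing one uniformly chosen entry with one of its neighbors. Project the label in that position and keep the others. Value $1$ is preserved. Conditioning on the position and the other entries shows that the value does not increase. Two label tuples that differ in a position can collide only if that position is chosen, which gives (11). By taking disjoint copies, assume also that $|V_1|>F$.

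Take the certificate of Lemma 4 and put $W=\sum_\nu w_\nu$. Let $H$ be a large integer and $m=H^2$. Set $k=1$ in model D and $k=m$ in model B.

There is a cloud $(j,v,\alpha)$ for every $j\in[m]$, $v\in V_1$, and left label $\alpha$. Each has price $k/(Wm|V_1|)$. Bandwidths are $\infty$ in model D and $1/H$ in model B. A state is drawn as follows.

1. Choose $\nu$ with probability $w_\nu/W$.
2. Choose a *star*: a uniform $u\in V_2$ and independent uniform neighbors $v_1,\dots,v_m$.
3. Independently for every right label $\beta$, let $Z_\beta$ be empty with probability $1-y_\nu$. Otherwise let it be a uniform $k$-subset of $[m]$.
4. Call $(j,v_j,\alpha)$ *live* if $j\in Z_{\pi_{v_ju}(\alpha)}$. Live clouds have delay $0$, and all others have delay $1$.

For constant $H$ and $\zeta$, this distribution can be listed in polynomial time.

### C. Proof of Theorem 4

*1) Games of Value 1:* Let $\sigma$ satisfy every edge, and let $x^*$ put $1/k$ on every cloud $(j,v,\sigma(v))$. This is an $(m|V_1|,k)$ Reed–Solomon placement in $\mathcal X$, of cost $1/W$. If $Z_{\sigma(u)}$ is nonempty, then $k$ of its clouds are live and the read finishes by time $1/H$. Thus
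$$W\big(\rho\bar L(x^*)+\lambda\,c\cdot x^*\big)\le\Theta+\rho W/H. \tag{12}$$

*2) Games of Value at Most $\zeta$:* Fix any $x\in[0,1]^N$. In model B no cloud can deliver more than $1/H$ before the timeout. For a lower bound on $U(x)$ in that model, we may therefore assume that all shares are at most $1/H$.

For a given star, define
$$g_{j\beta}=\sum_{\alpha:\,\pi_{v_ju}(\alpha)=\beta}x_{(j,v_j,\alpha)},\qquad S_j=\sum_\beta g_{j\beta},\qquad M=\frac km\sum_jS_j.$$
By regularity, $\mathbb E M=W\,c\cdot x$. The data on live clouds totals $Y=\sum_\beta\sum_{j\in Z_\beta}g_{j\beta}$, and the read times out if $Y<1$. Therefore
$$WU(x)\ge\mathbb E_{\rm star}\Big[M+\sum_\nu w_\nu\Pr[Y<1\mid\text{star},\nu]\Big]. \tag{13}$$
Put $K=\Theta+\varepsilon$. A star with $M>K$ already contributes more than $K$. Call the other stars *cheap*. They satisfy $S_j\le mK$ for all $j$.

Let $\Gamma=\sum_{j\ne j'}\sum_\beta g_{j\beta}g_{j'\beta}$. We claim that
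$$\mathbb E[\Gamma\,\mathbb 1_{\rm cheap}]\le m^4K^2\zeta. \tag{14}$$
Fix $j\ne j'$. Label each $v$ with probabilities proportional to $x_{(j,v,\cdot)}$. Label each $u$ by choosing a uniform neighbor $v'$, sampling proportionally to $x_{(j',v',\cdot)}$, and projecting. Use an arbitrary label when all weights vanish. The expected fraction of satisfied edges is at least $\mathbb E[\sum_\beta g_{j\beta}g_{j'\beta}/(S_jS_{j'})]$, with $0/0=0$. This is at most $\zeta$. Multiplying by $(mK)^2$ and summing over pairs proves (14).

Fix $\xi\in(0,1/2]$. For every cheap star we now construct $\mu\in\mathcal M$ and an error $\mathcal E\ge0$ such that, for every $\nu$,
$$|\mu|\le\frac{M}{1-\xi},\qquad\Pr[Y<1\mid\text{star},\nu]\ge\Phi_\mu(y_\nu)-\mathcal E, \tag{15}$$
and such that
$$\mathbb E[\mathcal E\,\mathbb 1_{\rm cheap}]\le\frac{2}{\xi^2}\Big(\frac KH+m^4K^2\zeta\Big). \tag{16}$$

*Model B.* Each $Z_\beta$ is empty or all of $[m]$. So $Y$ has mean $y_\nu M$ and variance at most $\sum_{j,\beta}g_{j\beta}^2+\Gamma$. Let $\mathcal E$ be this variance bound divided by $\xi^2$, and let $\mu$ be the drift $M/(1-\xi)$. If $\Phi_\mu(y_\nu)\ne0$, then $y_\nu M<1-\xi$. Chebyshev's inequality gives (15).

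Expand $\sum_{j,\beta}g_{j\beta}^2$ into products of shares. The squares total at most $M/H\le K/H$. The other terms come from distinct labels with the same projection. Given $v_j$, the vertex $u$ is a uniform neighbor and $S_j$ is fixed. By (11), these terms contribute at most $m(mK)^2\zeta$ in expectation over cheap stars. Together with (14), this gives (16).

*Model D.* Call a pair $(j,\beta)$ *heavy* if $g_{j\beta}\ge1/H$, and *light* otherwise. Let $d$ be $1/m$ times the sum of $g_{j\beta}$ over light pairs. The light part of $Y$ is a sum of independent variables in $[0,1/H]$, one for each $\beta$, with total mean $y_\nu d\le K$. It exceeds $y_\nu d+\xi$ with probability at most $K/(H\xi^2)$.

Let $n_\beta$ count the heavy pairs with second entry $\beta$. Label $\beta$ contributes a heavy term with probability $y_\nu n_\beta/m$, and that term is uniform among these pairs. Let $J$ be the compound Poisson process with a jump $g_{j\beta}$ at rate $1/m$ for each heavy pair. Bernoulli and Poisson variables with common mean $t$ can be coupled to disagree with probability at most $t^2$. Hence the total variation distance between the heavy part of $Y$ and $J(y_\nu)$ is at most
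$$\sum_\beta\frac{n_\beta^2}{m^2}\le\frac{HmK+H^2\Gamma}{m^2}\le\frac KH+\Gamma.$$
Here we used $\sum_\beta n_\beta\le HmK$ and $\sum_\beta n_\beta(n_\beta-1)\le H^2\Gamma$.

The process $dy+J(y)$ has mean rate $M$. Let $\mu$ describe $(dy+J(y))/(1-\xi)$, with jumps cut to $1$. Then $\Phi_\mu(y)=\Pr[dy+J(y)<1-\xi]$. A union bound gives (15) with $\mathcal E=K/(H\xi^2)+K/H+\Gamma$. This step needs no independence between the heavy and light parts. Inequality (14) gives (16).

In both models, (15) implies $M\ge|\mu|-2K\xi$. By (10), the bracket in (13) is at least $K-2K\xi-W\mathcal E$ on a cheap star. Consequently
$$WU(x)\ge\Theta+\varepsilon-2K\xi-\frac{2W}{\xi^2}\Big(\frac KH+m^4K^2\zeta\Big). \tag{17}$$

*3) Separating the Two Cases:* Choose $\xi$ small, then $H$ large, then $\zeta$ small. We can make the right side of (12) at most $\Theta+\varepsilon/4$ and that of (17) at least $\Theta+3\varepsilon/4$. Fix a rational cutoff strictly between $\Theta+\varepsilon/2$ and $\Theta+3\varepsilon/4$.

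Run a supposed $(\lambda,\rho)$-approximation and evaluate $WU(X)$, which takes polynomial time. For a game of value $1$, Markov's inequality puts this value below the cutoff with constant positive probability. For a game of value at most $\zeta$, it is never below the cutoff. Stopping the algorithm after a large multiple of its expected running time preserves a constant success probability. Hence NP = RP.

For an online algorithm, draw $T$ independent states from the instance and use $x^*$ as the benchmark. Here $Q=O(N)$. A polynomially large $T$ makes the average regret at most $\varepsilon/(4W)$. Since $X_t$ is independent of $\omega_t$, a uniformly chosen slot satisfies $\mathbb E[WU(X_t)]\le\Theta+\varepsilon/2$ when the game has value $1$. The same cutoff test applies. ∎

## VII. Conclusion

For divisible coded shares, linear prices, and reads that use the first sufficient responses, we have located the boundary of efficient latency–cost approximation, assuming NP ≠ RP. Random scaling is optimal when bandwidth is limited. When only delay matters, Lévy rounding is optimal, and a constant storage factor allows latency factor one. Against an oblivious adversary with bounded prices, neither migration nor end-to-end feedback moves this boundary.

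The numerical value of $\lambda_{\rm D}(1)$ within $[2.2,2.58]$ remains open. So do efficient attainability exactly on the curve in model D and the best dependence of the regret on $N$ and $Q$.
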